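# SIRS Epidemics with Long Immunity on Complex Networks: Hardness of Deciding Fast Mixing and Multiplicity of Endemic States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the exact discrete-time Markov chain of the SIRS epidemic on an undirected, unweighted network with $n$ nodes. Its mean-field approximation has an explicit threshold and at most one endemic fixed point. We show that the chain itself behaves very differently when immunity is long. Fix any infection and recovery probabilities $\beta,\delta\in(0,1)$ and any sufficiently small immunity-loss probability $\gamma>0$, all independent of $n$. Then, for every $\eta\in(0,1)$, it is NP-hard to distinguish connected bounded-degree networks with mixing time $O(\log n)$ from those with mixing time at least $\exp(n^{1-\eta})$. Hence, unless P = NP, no polynomial-time threshold condition is correct on all networks. For the same parameters, and with no complexity assumption, we construct bounded-degree networks that are bistable, networks with arbitrarily many exponentially long-lived endemic states, and networks on which infecting every node is not the worst initial condition. The proofs build logic gates out of the epidemic.

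## I. Introduction

A central aim of network epidemiology is a threshold condition: a test, applied to the contact graph, that tells whether an infection dies out quickly or can persist. The best known one is $\beta\lambda_{\max}(A)/\delta<1$, where $A$ is the adjacency matrix. It guarantees fast extinction of SIS epidemics [2], [3], and higher-order approximations improve on it [4].

Azizan Ruhi and Hassibi [1] studied the SIRS model, in which recovered nodes are temporarily immune. They proved that under the same condition the exact $3^n$-state chain mixes in time $O(\log n)$. Above the threshold, they showed that the mean-field map has exactly one endemic fixed point, and they conjectured that the chain mixes exponentially slowly. Later work in continuous time found that the condition is sharp on expanders of large degree but not on stars [5], [6]. Long survival has also been proved on sparse and power-law random graphs [7], [8] and on connected stars [9]. Two general questions remain. Is there a better approximation whose threshold agrees with the exact chain on every network? When the chain persists, does it have a single endemic state?

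We answer both questions negatively, for all $\beta,\delta\in(0,1)$ and every fixed positive $\gamma$ below a constant $\gamma_0(\beta,\delta)$. It is NP-hard to tell logarithmic from nearly exponential mixing, so the first answer is no unless P = NP (Theorem VI.2). The chain can also be bistable, and it can have arbitrarily many endemic states (Theorem VI.3). The networks are specially constructed, but they are connected and undirected, with the same rates everywhere and a degree bound that depends only on $\beta,\delta,\gamma$. In a monotone model such as the contact process, by contrast, one can separate fast from slow extinction by simulating from the all-infected state.

The closest earlier results concern the hardness of computing infection probabilities and short-term forecasts from a given initial condition [10], [11], and of testing the mixing time of an arbitrary chain described by a circuit [12]. Here the transition rule is fixed, and the graph is the only input. Bistability is known for modified SIRS models, for instance with adaptive rewiring [13]. We borrow the percolation representation of an outbreak from Kuulasmaa [14], series-parallel amplification from Moore and Shannon [15], and error correction by bundles and expanders from von Neumann [16] and Pippenger [17]. Our count of faults in space-time clusters follows the method of Toom [18]. The new step is to obtain one-way links, inhibition and conjunction from the SIRS rule.

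## II. Model Description

### A. Exact Markov Chain Model

Each node of a graph $G$ is susceptible, infected or recovered. At every step $t$, independently, each ordered pair of adjacent nodes receives an *arrow* with probability $\beta$. Each node receives a *recovery mark* with probability $\delta$ and a *waning mark* with probability $\gamma$. Between times $t$ and $t+1$:

- a susceptible node becomes infected if it receives an arrow from an infected node;
- an infected node with a recovery mark becomes recovered;
- a recovered node with a waning mark becomes susceptible.

This is the chain $\xi(t)$ of [1]. Its stationary distribution is concentrated on the all-susceptible state $\bar0$, so its mixing time is
$$t_{\rm mix}=\min\Big\{t:\ \max_X\mathbb P\{\xi(t)\ne\bar0\mid\xi(0)=X\}\le\tfrac14\Big\}.$$

### B. Approximated Models

The mean-field map of [1] tracks the marginal probabilities of the nodes as if they were independent. Its disease-free fixed point is globally stable if $\beta\lambda_{\max}(A)/\delta<1$, as is that of its linearization. If $\beta\lambda_{\max}(A)/\delta>1$ and $G$ is connected, the map has exactly one other fixed point. We use these facts only for comparison.

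### C. Lineages and Time Scales

All time intervals are sets of integers. A node is *infected during* an interval if it is infected at some time in it, and is *quiet* on the interval otherwise. An *episode* of a node is a maximal interval throughout which it is infected. Two episodes of one node are separated by a waning mark.

Suppose $v$ is infected at time $t$. The parent of $(v,t)$ is $(v,t-1)$ if $v$ was already infected. Otherwise it is $(u,t-1)$, where $u$ is the first neighbor, in a fixed order, that infected $v$. A *lineage* is a sequence of such pairs, each the parent of the next.

Until the end of Section IV, $\beta$ and $\delta$ are fixed, $\gamma$ is small, and asymptotic notation refers to $\gamma\to0$. Put
$$\ell=\lceil\log(1/\gamma)\rceil,\qquad h=\ell^{19},\qquad d=\ell^{27},\qquad r=\lceil\ell^3/\gamma\rceil,$$
$$T=2^{\ell^2},\qquad H=T^{73},\qquad B=T^{74}.$$
Thus $d^2\ll1/\gamma\ll r=T^{o(1)}$.

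## III. One-Way Links and Weak Links

### A. Chains

Without waning, an outbreak is described by directed percolation. Each node draws a geometric infectious period $\tau\ge1$ with parameter $\delta$. Given $\tau$, each edge leaving the node is independently open with probability $1-\psi$, where $\psi=(1-\beta)^\tau$.

A *block* consists of four layers of sizes $1,m_0,2,1$, with all edges between consecutive layers. Let $p$ be the probability of an open path from its first node to its last, and $q$ the probability of one in the reverse direction. The last node has two neighbors, so $q\le1-\mathbb E\psi^2$. As $m_0\to\infty$, the first node reaches both nodes of the third layer with probability tending to one, so $p\to1-(\mathbb E\psi)^2$. Since $\beta,\delta\in(0,1)$, the variable $\psi$ is not constant. We can therefore fix $m_0$ so that
$$0<q<p<1.$$

A *chain* of length $j$ from a *tail* $u$ to a *head* $v$ consists of $j$ blocks glued in series at nodes $c_0,\dots,c_j$, attached by the edges $uc_0$ and $c_jv$. Its ends $u,v$ are not counted among its nodes. A *forward crossing launched at time* $t$ is a lineage that starts at $(u,t)$, then stays in the chain, and reaches $c_j$ by time $t+h$. A *backward crossing* goes from $v$ to $c_0$ in the same way.

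**Lemma III.1.** *Let $j\le\ell^8$, and condition on the history up to a stopping time $t$. The following hold whatever else is attached to $u$ and $v$.*

*(a) A forward crossing is launched at $t$ with probability at most $2p^j$, and a backward crossing with probability at most $2q^j$.*

*(b) There is an event $C_t$ of probability at least $\beta^2p^j/2$, determined by the marks and arrows of the chain and its two attaching edges during $[t,t+h)$, with this property: if $C_t$ occurs, and at time $t$ the tail is infected and the chain is entirely susceptible, then $v$ is non-susceptible at some time in $[t,t+h]$.*

*Proof.* (a) The *seed* at $c_0$ is its episode starting at $t+1$, if there is one. A *follower* at $c_i$ is a seed at $c_i$, or an episode of $c_i$ that starts at most $h$ steps after such a seed starts. A follower produces at most one seed at $c_{i+1}$, namely the first episode that descends from it within $h$ steps through the inner nodes of the block. Whether an episode is a seed or a follower is known when it starts.

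Additional followers need waning marks, so a seed has at most $1+\gamma h$ followers in conditional expectation. With probability $1-O(\gamma h)$, the block has no waning mark in the $h$ steps after a follower starts. Each inner node then starts at most one new episode, with a fresh duration and fresh arrows, and a lineage through the block gives an open path. So a follower produces a seed with conditional probability at most $p+O(\gamma h)$. The expected number of seeds at $c_j$ is at most
$$(1+\gamma h)^j\big(p+O(\gamma h)\big)^j\le2p^j.$$

Suppose a crossing first reaches $c_i$ at time $t_i$. We claim that a seed at $c_i$ starts in $(t,t_i]$. This is clear for $i=0$. If it holds for $i$, the last episode of $c_i$ that the crossing visits before $t_{i+1}$ is a follower, and it produces a seed by time $t_{i+1}$. Thus a crossing implies a seed at $c_j$. The backward bound is proved in the same way.

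(b) Let $C_t$ require an arrow from $u$ to $c_0$ at step $t$ and no waning mark in the chain during $[t,t+h)$. Let it also require that the outbreak in the isolated chain, started from $c_0$ at time $t+1$, sends an arrow from an infected $c_j$ to $v$ before $t+h$.

Without waning, this outbreak reaches $c_j$ with probability $p^j$. It is over in fewer than $h/2$ steps unless some episode is longer than $\ell^9$, which has probability $o(p^j)$. This gives the probability bound. If $v$ remained susceptible throughout $[t,t+h]$, the chain would evolve as in isolation, since $c_0$ cannot be reinfected. It would then infect $v$, a contradiction. ∎

### B. Diodes and Valves

A *diode* $u\to v$ consists of $M=\lceil(pq)^{-\ell^8/2}\rceil$ disjoint chains of length $\ell^8$ from $u$ to $v$. A *valve of order* $\alpha\in\{40,50,60,70\}$ is a single chain of the least length $j$ with $p^j\le T^{-\alpha}$. Note that $j=O(\ell^2)$. The valve *fires* at $t$ if a forward crossing is launched at $t$.

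A *device* consists of nodes called *hubs*, joined by diodes and a bounded number of valves, with at most $T^{80}$ hubs and diodes in all. It is an ordinary undirected graph. No hub is an end of two valves, and no diode enters the head of a valve.

Some hubs, none of them an end of a valve, are *exposed*. At each step an adversary who knows the past may *attack* any exposed hubs. An attack acts as an arrow from an infected node.

**Lemma III.2.** *Run a device for $4B$ steps. With probability $1-o(1)$, uniformly in the initial state and the adversary, the following hold at all times in $[B/2,7B/2]$.*

*(D1) Every hub has a recovery mark in any $\ell^3$ consecutive steps, and a waning mark in any $r$ consecutive steps.*

*(D2) If $u\to v$ and $u$ is infected at $t$, then $v$ is non-susceptible at some time in $[t,t+d]$. Hence $v$ is infected during $[t-r,t+d]$.*

*(D3) If a chain node is infected at $t$, an end of its chain is infected during $[t-d,t)$. If an unexposed hub $v$ is infected at $t$, then some hub infected during $[t-d,t)$ has a diode to $v$, or to the tail of the valve with head $v$. In the latter case the valve fires during $[t-d,t)$.*

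*Moreover, each valve of order $\alpha$ satisfies the following.*

*(D4) It fires at most $T^{75-\alpha}$ times. If $\alpha=70$, any two firings are at most $h$ or more than $T^{63}$ steps apart.*

*(D5) If its tail is infected during every $4r$ consecutive steps of an interval of length $T^{\alpha+1}$, then its head is infected during that interval.*

*(D6) If $s$ is a multiple of $H$ and its tail is infected at no more than $T^{\alpha-2}$ times in $[s,t]$, then it does not fire in $[s,t]$.*

*Proof. Marks.* There are $e^{O(\ell^2)}$ choices of a hub and a time. A union bound gives (D1), and shows that every hub has at most $\ell^4$ waning marks in any $2r$ consecutive steps. So a hub is infected at no more than $2\ell^7$ of these steps.

There are $e^{O(\ell^8)}$ choices of a chain node and a time. With probability $1-o(1)$, every chain node has a recovery mark in any $\ell^9$ consecutive steps, and every chain has fewer than $\ell^9$ waning marks in any $h$ consecutive steps. A chain then contains an infected node at no more than $2\ell^{18}$ of any $h$ consecutive times. In particular,
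$$\text{no lineage stays in one chain for } h/2 \text{ steps.}\tag{1}$$

*(D3).* By Lemma III.1(a), the probability of any backward crossing in a diode is at most $T^{O(1)}Mq^{\ell^8}=o(1)$. Assume there is none. The claim about chain nodes follows from (1).

Let $U$ consist of $v$ and, if $v$ is an end of a valve, the other end. Trace the lineage of $(v,t)$ backward. By (1), it visits a hub at least once in every $h$ steps. The hubs of $U$ are infected at no more than $4\ell^7<d/h$ times in $[t-d,t]$. So the lineage reaches a hub outside $U$ within $d$ steps. From the first such hub it entered $U$ by crossing a diode, necessarily forward. If $v$ is the head of a valve, it entered at the tail and then crossed the valve.

*(D2).* Fix a diode, a time $t$, and a set $J\subset[t-2r,t)$ with $|J|\le4\ell^7$. Call a chain of the diode *ready* if it receives no arrow from either end at the steps in $J$, each of its nodes has a waning mark in $[t-r,t)$, and $C_t$ occurs for it. Chains are ready independently, each with probability at least $p^{\ell^8}e^{-O(\ell^7)}$. So none is ready with probability at most
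$$\exp\big(-(p/q)^{\ell^8/2}e^{-O(\ell^7)}\big).$$
There are only $e^{O(\ell^8)}$ choices of the diode, $t$ and $J$. We may thus assume that every choice has a ready chain.

Now let $J$ be the set of times in $[t-2r,t)$ at which an end is infected. No infection enters a ready chain during these $2r$ steps. By (1) it is quiet on $[t-r,t]$, so it is entirely susceptible at $t$. Apply Lemma III.1(b). The last assertion of (D2) follows from (D1).

*(D4) and (D6).* The expected number of firings is at most $8T^{74-\alpha}$. A firing at $t$ is known at time $t+h$. So for $\alpha=70$, the expected number of pairs of firings at a forbidden distance is $O(T^{74+63-140})$. For (D6), apply Lemma III.1(a) at the first $T^{\alpha-2}$ times from $s$ onward at which the tail is infected. There are $O(T)$ values of $s$, so the failure probability is $O(1/T)$.

*(D5).* Put $r_1=\lceil\ell/\gamma\rceil$, and cut the interval into stretches of $10r$ steps. In a stretch, let $s$ be the first time at which the tail is infected, and let $t$ be the first such time from $s+2r_1$ onward. Cap each of these two waits at $4r$ steps. Call the stretch *successful* if:

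- the tail has no waning mark in $[s,s+2r_1)$;
- the head and all chain nodes have waning marks in $[s+r_1,s+2r_1)$;
- $C_t$ occurs.

Given the past, this has probability at least $e^{-O(\ell)}T^{-\alpha}$. So some stretch is successful, except with probability $\exp(-T^{1-o(1)})$. This allows a union bound over all intervals.

Under the hypothesis of (D5), the tail is indeed infected at $s$ and at $t$. In a successful stretch it is quiet on $[s+\ell^3,t)$. By (D3), the head and the chain are quiet on $[s+3d,t]$, so they are susceptible at $t$. By Lemma III.1(b), the head becomes infected. ∎

### C. Fuses

A *thin fuse* of length $L$ is a sequence of hubs $f_1\to\dots\to f_L$. One further hub, its *igniter*, has a diode to $f_1$. Another, its *quencher*, has a diode to every $f_i$.

A *thick fuse* of length $L$ has $L$ layers of $\lceil\gamma^{-2}\rceil$ hubs, with a diode from each hub to each hub of the next layer. Its igniter has a diode to each hub of the first layer. It has no quencher.

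No other diodes enter a fuse, and its hubs are unexposed. A fuse is infected if one of its hubs is. It *burns* on an interval if it is infected during every $d$ consecutive steps of that interval.

**Lemma III.3.** *In the setting of Lemma III.2, with probability $1-o(1)$, every fuse of length $L\le11H$ satisfies the following for all $t\in[B,3B]$.*

*(F1) If it is infected at $t$, its igniter or quencher is infected at some $t^*\in[t-Ld,t)$. For a thin fuse, $t^*$ can be chosen so that the quencher is quiet on $[t^*,t-d^2]$.*

*(F2) If it is thick and its igniter is infected at $t$, it burns on $(t,t+L]$.*

*(F3) Suppose it is thin and quiet on $[t-r,t]$, and its igniter is infected at $t$. If $t'\le t+L$ and the quencher is quiet on $[t-d,t']$, then it burns on $(t,t']$.*

*Proof.* (F1) Apply (D3) repeatedly. Each application moves back one position in the fuse and at most $d$ steps in time, until the igniter or quencher is reached at a time $t^*$.

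Suppose the quencher is infected at some $s\in[t^*,t-d^2]$. The backward sequence contains at least $\ell^9$ consecutive hubs infected during $(s+2d,s+d^2]$. By (D2), each was non-susceptible at some time in $[s,s+d]$. By (D1), each therefore has a waning mark in $[s,s+d^2)$. For given $s$ and given hubs, this has probability at most $(\gamma d^2)^{\ell^9}$. A union bound excludes it.

(F2) For every layer and every time $s$, some hub of the layer has a waning mark at $s-1$ and no recovery mark at $s-1$ or $s$. The total failure probability is $T^{O(1)}e^{-(1-\delta)^2/\gamma}=o(1)$. Such a hub is either susceptible at $s$, or infected at both $s$ and $s+1$. If the previous layer (or the igniter) is infected at $s$, then by (D2) this hub is infected during $(s,s+d]$. Iterate over the layers.

(F3) By (D1), all hubs of the fuse are susceptible at $t$. Let $t_i$ be the first time after $t$ at which $f_i$ is infected. By (D2), $t_1\le t+d$. If $i<L$ and $t_i\le t'$, then (D3) shows that $f_{i+1}$ is still susceptible at $t_i$. Hence $t_i<t_{i+1}\le t_i+d$. ∎

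## IV. Logic Gates

### A. A Single Gate

A *gate* is a device with a bounded number of exposed *input* hubs. Its positive inputs are covered by nonempty sets $\mathcal C_1,\dots,\mathcal C_k$, $k\ge1$, called *clauses*. It may have one more input, the *veto*.

The gate contains thin fuses $Y_1,\dots,Y_k$ of length $T^{52}$, a thin fuse $X$ of length $T^{62}$, and a thick fuse $Z$ of length $T^{72}$. If there is a veto, it is the igniter of a thick fuse $W$ of length $11H$. The valves are as follows.

| Tail | Receives diodes from | Order | Head | Role of the head |
|---|---|---|---|---|
| $b_i$ | the inputs in $\mathcal C_i$ | 40 | $b_i'$ | quencher of $Y_i$ |
| $y$ | all hubs of $Y_1,\dots,Y_k,W$ | 50 | $y'$ | quencher of $X$ |
| $x$ | all hubs of $X$ | 60 | $x'$ | igniter of $Z$ |
| $a$ | all positive inputs | 70 | $a'$ | igniter of $X,Y_1,\dots,Y_k$ |

The *output* $z$ receives diodes from all hubs of $Z$. It may send diodes to further exposed hubs, called *outlets*. Only the inputs and outlets are exposed. The gate's *own nodes* are its other hubs and the nodes of the chains whose heads are among them. A hub is *alive* at $t$ if it is infected during $[t-2r,t]$.

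The idea is that a valve responds to sustained infection but not to brief infection. Quenching infects a whole fuse at once and leaves it immune, so it puts the fuse out without triggering the next valve. From time to time, $a'$ ignites $X$ and all the $Y_i$. A satisfied clause quenches its $Y_i$ quickly. Any $Y_i$ left burning causes $X$ to be quenched. If $X$ survives, it ignites $Z$, which keeps $z$ alive until the next attempt.

**Proposition IV.1.** *With probability $1-o(1)$, uniformly in the initial state and the adversary, the following hold for all $t\in[2B,3B)$.*

*(G1) If all inputs of some clause are quiet on $[t-3H,t)$, or if the veto is infected during $[t-10H,t-4H]$, then $z$ is not infected at $t$.*

*(G2) If every clause has an input that is alive throughout $[t-B,t)$, and the veto (if any) is quiet on $[t-B,t)$, then $z$ is alive at $t$.*

*(G3) If all inputs are quiet on $[t-B,t)$, then no own node is infected at $t$.*

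*If $z$ is exposed as well, then with probability $1-o(1)$ property (G2) still holds, and $z$ is also alive at $t$ whenever it is attacked throughout $[t-2r,t)$.*

*Proof.* Assume the conclusions of Lemmas III.2 and III.3. Fix $t$ and a multiple $s$ of $H$ in $[t-2H,t-H]$.

By (D3) and (D4), during $[B,3B]$ the hubs $a'$, $y'$ and $b_i'$ are infected at no more than $dT^5$, $dT^{25}$ and $dT^{35}$ times, respectively. Also, two times at which $a'$ is infected differ by at most $2d$ or by more than $T^{63}-d$. Call such a time $t_0$ *fresh* if $a'$ is quiet on $[t_0-T^{63}/2,t_0)$. Each infection time of $a'$ is at most $2d$ steps after a fresh time.

We will use (D2) as follows. If a fuse feeding a hub burns on an interval, or an input feeding it is alive throughout the interval, then the hub is infected during every $4r$ consecutive steps of the interval. This is the hypothesis of (D5).

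*(G1).* We claim that if $a'$ is infected at $t^*\in[t-\frac52H,\,t-2T^{51}]$, then
$$y'\text{ is infected during }[t^*,t^*+2T^{51}].\tag{2}$$
Suppose clause $\mathcal C_i$ is quiet. Then $b_i'$ is quiet on $[t-3H+d,t]$. Take a fresh $t_0\in[t^*-2d,t^*]$. By (F1), $Y_i$ is quiet on $[t_0-r,t_0]$. By (F3), it burns on $(t_0,t^*+2T^{51}]$. In the veto case, $W$ burns on $[t-3H,t]$ by (F2). In both cases (D5) gives (2).

By (F1) and (2), every time in $[s-d,t]$ at which $X$ is infected lies within $d^2$ steps after an infection time of $y'$, or within $3T^{51}$ steps after one of $a'$. By (D3), the number of times in $[s,t]$ at which $x$ is infected is therefore at most
$$T^{o(1)}\big(T^{25}+T^5T^{51}\big)<T^{58}.$$
By (D6), its valve does not fire in $[s,t]$. So $x'$ is quiet on $[s+d,t]$. Since $dT^{72}\ll H$, (F1) and (D3) show that $z$ is not infected at $t$.

*(G2).* On $[t-3H,t]$, the fuse $W$ is quiet by (F1). On the same interval, (D5) shows that each $b_i'$ is infected during every $T^{41}$ consecutive steps, and $a'$ during every $T^{71}$ consecutive steps.

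By (F1), every time in $[s-d,t]$ at which $Y_i$ is infected lies within $d^2$ steps after an infection time of $b_i'$, or within $2T^{41}$ steps after one of $a'$. So the number of times in $[s,t]$ at which $y$ is infected is at most
$$T^{o(1)}\big(T^{35}+T^5T^{41}\big)<T^{48}.$$
By (D6) and (D3), $y'$ is quiet on $[t-H/2,t]$.

Choose a fresh $t_0\in[t-3T^{71},t-T^{71}]$. By (F1) and (F3), $X$ burns on $(t_0,t_0+T^{62}]$. By (D5), $x'$ is infected during this interval. By (F2), $Z$ burns on $[t-2d,t]$, and (D2) shows that $z$ is alive at $t$.

*(G3).* The diodes and valves form an acyclic directed graph on the hubs, in which every path has length at most $12H$. By repeated use of (D3), an infection of an own node traces back to an input within $O(dH)<B$ steps.

Finally, the proof of (G2) did not use that $z$ is unexposed. The statement about attacks follows from (D1). ∎

### B. Networks of Gates

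A *program* is a finite set of $\nu$ *registers*, each with a rule. The *positive part* of a rule is $u$, $u\wedge w$ or $u\vee w$, for distinct registers $u,w$ called its *arguments*. It may be followed by $\wedge\,\neg v^\circ$, where the *veto register* $v^\circ$ is not one of the arguments. Each register is an argument of at most three rules and the veto register of at most one.

By [19], there is a constant $D$ and a sequence of connected simple $D$-regular graphs whose nontrivial eigenvalues are at most $2\sqrt{D-1}\le D/1000$ in absolute value. They can be constructed in polynomial time, and their sizes tend to infinity with bounded consecutive ratios. Take one of them, with vertex set $[N]$ and $N\ge\nu$. For $U\subset[N]$, let $f_i$ be the fraction of the neighbors of $i$ that lie in $U$. The eigenvalue bound gives $\sum_i(f_i-|U|/N)^2\le10^{-6}|U|$. Therefore
$$\big|\{i:\ f_i\ge|U|/N+1/20\}\big|\le|U|/1000.\tag{3}$$

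The network $G$ of the program has a gate $(v,i)$ for each register $v$ and each $i\in[N]$. For each argument $u$ of $v$, this gate has as inputs the outputs of the gates $(u,j)$, where $j$ ranges over the neighbors of $i$. In the positive part of the rule, replace $u$ by the statement that at least $3D/4$ of these inputs are true. The result is a nonconstant monotone Boolean function, and its monotone conjunctive normal form gives the clauses. If the rule has a veto register $v^\circ$, the veto is the output of $(v^\circ,i)$.

The maximum degree of $G$, and the ratio $n/(\nu N)\ge1$, are bounded in terms of $\beta,\delta,\gamma$. All our programs have a connected dependency graph and a register that is its own argument. This makes $G$ connected.

Two gates are *adjacent* if one reads the output of the other. *Period* $s$ is the interval $[sB,(s+1)B)$. For a gate $g$ and $s\ge2$, the pair $(g,s)$ is *faulty* if a conclusion of Proposition IV.1 fails for $g$ at some time in period $s$.

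**Lemma IV.2.** *For each $\varepsilon>0$ there is $\gamma_0(\beta,\delta,\varepsilon)>0$ with the following property. If $0<\gamma<\gamma_0$, then for every program, every $N$, every initial state and every finite set $K$ of pairs,*
$$\mathbb P\{\text{all pairs in }K\text{ are faulty}\}\le\varepsilon^{|K|}.$$
*The same holds if some outputs are attacked on a fixed schedule, with faults of those gates defined by the last sentence of Proposition IV.1.*

*Proof.* Each gate evolves as a device, in which arrows from infected nodes outside it act as attacks. Associate with $(g,s)$ the time window formed by periods $s-2,s-1,s$. Gates at distance at least three are disjoint devices. So there are a constant $C_0=C_0(D)$ and a subset $K'\subset K$, with $|K'|\ge|K|/C_0$, in which any two pairs have disjoint devices or disjoint windows. Take $\gamma_0$ so small that the failure probability in Proposition IV.1 is at most $\varepsilon^{C_0}$.

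For a pair in $K'$, put $V(t)=\varepsilon^{C_0}$ before its window opens. Afterwards, let $V(t)$ be the supremum, over all future attack strategies, of the conditional probability of a fault, given the history of the device in the window up to $t$. Then $V$ does not increase when the window opens, and it ends as the indicator of a fault.

Condition on the whole past and on the attacks of the current step. The devices with open windows use independent fresh marks and arrows, and each $V(t+1)$ has mean at most $V(t)$. So the product of these processes is a supermartingale. It starts at $\varepsilon^{C_0|K'|}\le\varepsilon^{|K|}$. ∎

From now on, $\varepsilon$ is a sufficiently small constant depending only on $D$, and $\gamma\in(0,\gamma_0)$ is **fixed**. Asymptotic notation refers to $N\to\infty$.

Put $t_{\max}=\lfloor e^{N/2}\rfloor B$. Let $\mathcal E$ be the event that, in each period before $t_{\max}$, each register has at most $N/1000$ faulty gates. Then
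$$\mathbb P(\mathcal E^c)\le\nu e^{N/2}2^N\varepsilon^{N/1000}\le\nu e^{-N}.\tag{4}$$

### C. The Program of a Formula

Let $\varphi$ be a 3-CNF formula. Take a register for each literal $v_i$ and $\bar v_i$. Add registers forming a monotone circuit that evaluates $\varphi$ from the literals, using binary trees for conjunction and for copying. Let the circuit deliver a separate copy $o_L$ of its value for each literal $L$. Its depth is $O(\log\nu)$, and $\nu$ is linear in the size of $\varphi$. The rules of the literals are
$$v_i\leftarrow v_i\wedge o_{v_i},\qquad\bar v_i\leftarrow\bar v_i\wedge o_{\bar v_i}\wedge\neg v_i.\tag{5}$$
Write $G_\varphi$ for the network of this program.

## V. Epidemic Eradication

### A. Switching Registers Off

Let $a_v(I)$ be the number of outputs of register $v$ that are infected during $I$. Say that $v$ is *off from* $t_0$ if $a_v(I)\le N/100$ for every interval $I\subset[t_0,t_{\max})$ of length at most $B$. A set $F$ of registers *disables* $v$ if the positive part of the rule of $v$ is false whenever all registers in $F$ are false.

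**Lemma V.1.** *On $\mathcal E$, the following hold for $2B\le t_0\le t_{\max}-B$.*

*(a) If $F$ disables $v$ and all its members are off from $t_0$, then $v$ is off from $t_0+3H$.*

*(b) If $F$ disables each of its members, and $a_u([t_0-3H,t_0))\le0.6N$ for all $u\in F$, then all members of $F$ are off from $t_0$.*

*(c) If $v^\circ$ is the veto register of $v$ and $a_{v^\circ}([t_0-3H,t_0))>0.6N$, then $a_v([t_0+4H,t_0+7H))\le0.6N$.*

*Proof.* Let $I=[t_1,t_2]$ have length at most $B$, and put $I^-=[t_1-3H,t_2)$. Suppose $F$ disables $v$ and $a_u(I^-)\le0.7N$ for all $u\in F$. At most $0.002N$ gates of $v$ are faulty in a period that meets $I$. If the output of any other gate is infected during $I$, then by (G1) at least $3D/4$ of its inputs from some argument $u\in F$ are infected during $I^-$. By (3),
$$a_v(I)\le0.002N+2(0.0007N)\le N/100.$$

In (a), the assumption holds because $a_u(I^-)\le0.02N$. In (b), it holds by induction on $t_2$, which gives $a_u(I^-)\le0.6N+0.02N$. In (c), the veto case of (G1) gives the bound $0.4N+0.002N$. ∎

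### B. Extinction

A register that is off can still contain infected nodes. The next result shows that they disappear quickly once all registers are off.

**Proposition V.2.** *Let $m=\lceil3\log_2n\rceil$, $s_0\ge2$ and $s_1=s_0+10m$, with $(s_1+1)B\le t_{\max}$. For large $N$ and every initial state, the probability that all registers are off from $s_0B$ and some node is infected at time $s_1B$ is at most $4/n^2$.*

*Proof.* Call $(g,s)$ *active* if the output of $g$ is infected during period $s$, and *marked* if it is active or faulty. Two pairs are *neighbors* if their gates are at distance at most three and their periods differ by at most two. A pair has at most $C_1=C_1(D)$ neighbors, so it lies in at most $(eC_1)^k$ connected sets of size $k$.

Consider the connected sets of size at least $m$ that contain a pair of period $s_1-1$ or $s_1$. By Lemma IV.2, the probability that one of them has at least a quarter of its pairs faulty is at most
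$$2n\sum_{k\ge m}\big(2eC_1\varepsilon^{1/4}\big)^k\le4n2^{-m}\le4/n^2.$$
Assume that none does. Suppose also that all registers are off from $s_0B$ and that a node is infected at $s_1B$. We derive a contradiction.

Follow the lineage of this node backward. When it visits an own node of a gate $g$ in period $s\ge2$, (G3) supplies a marked pair: either $(g,s)$ is faulty, or an adjacent gate is active in period $s-1$ or $s$. The pairs supplied by consecutive points of the lineage are equal or neighbors. Let $\omega$ be the pair supplied at time $s_1B$.

For $s_0\le s\le s_0+m$, let $K_s$ be the connected component of $\omega$ among the marked pairs with periods in $[s,s_1]$. The lineage shows that $|K_s|\ge m$. So fewer than $|K_s|/4$ of its pairs are faulty.

Fix a period $s'\in(s,s_1]$. For each register $u$, let $U_u$ be the set of $i$ such that the gate $(u,i)$ has an active pair in $K_s$ in period $s'-1$ or $s'$. Since $u$ is off, $|U_u|\le0.02N$. Consider a non-faulty pair of $K_s$ in period $s'$. It is active. By (G1), at least $3D/4$ of its inputs from some argument $u$ are infected during these two periods. The corresponding pairs are its marked neighbors, so these inputs are indexed by $U_u$.

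Each register is an argument of at most three rules. By (3), there are thus at most $3\sum_u|U_u|/1000$ non-faulty pairs of $K_s$ in period $s'$. Summing over $s'$ gives at most $6|K_s|/1000$.

It follows that at least half of $K_s$ lies in period $s$, and so $|K_{s+1}|\le|K_s|/2$. Hence
$$|K_{s_0+m}|\le2^{-m}n(10m+1)<1,$$
which is a contradiction. ∎

### C. Mixing Time for an Unsatisfiable Formula

**Theorem V.3.** *Let $\beta,\delta\in(0,1)$ and $0<\gamma<\gamma_0$. There is $C=C(\beta,\delta,\gamma)$ such that, if $\varphi$ is unsatisfiable and $N\ge\max(\nu,C)$, the chain on $G_\varphi$ has $t_{\rm mix}\le C\log n$.*

*Proof.* Start from any state and assume $\mathcal E$. By (5), each literal disables itself. If $a_{v_i}([2B-3H,2B))\le0.6N$, then $v_i$ is off from $2B$ by Lemma V.1(b). Otherwise, parts (c) and (b) show that $\bar v_i$ is off from $2B+7H$.

For each variable, give the value false to a literal that is off, and true to the opposite literal. This assignment does not satisfy $\varphi$. Apply Lemma V.1(a) level by level to the registers of the circuit that evaluate to false. Every $o_L$ is off after $O(\log\nu)$ periods. The same lemma then switches off all literals, and after that the whole circuit.

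By (4) and Proposition V.2, the infection is gone after $O(\log n)$ steps with probability at least $7/8$. After $\lceil\gamma^{-1}\log(8n)\rceil$ further steps, a recovered node remains with probability at most $1/8$. ∎

## VI. Epidemic Spread

### A. Existence of Endemic States

Call a truth assignment to the registers *stable* if the set of false registers disables each of its members, and the rule of every true register evaluates to true.

**Proposition VI.1.** *For large $N$ and every stable assignment, there is an initial state from which the following holds with probability at least $1-\nu e^{-N}$. For every $0\le t\le e^{N/2}$,*
$$a_v([t,t+2r])\ge0.95N\ \text{ if $v$ is true},\qquad a_v([t,t+2r])\le0.01N\ \text{ if $v$ is false}.$$

*Proof.* Start from $\bar0$, and attack the outputs of all true registers throughout $[2B,4B)$. Assume $\mathcal E$. Nothing is infected before time $2B$. The proof of Lemma V.1(b), applied to the false registers, uses (G1) only for their own gates. So they are off from $2B$.

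Let $I=[t_1,t_2]\subset[3B,t_{\max})$ have length at most $B$. We show by induction on $t_2$ that, for every true register, all but $0.05N$ of its outputs are alive throughout $I$.

Discard the at most $0.002N$ gates that are faulty in a period meeting $I$. The other outputs are alive on $I\cap[3B,4B]$ because of the attacks. Put $I'=[t_1-B,t_2)\cap[3B,\infty)$. By (G2), such an output can fail to be alive at a later time of $I$ for only two reasons.

1. Its veto is infected during $I'$. The veto register is false, so this affects at most $0.02N$ gates.
2. For some true argument $u$, more than $D/4$ of its inputs from $u$ are not alive throughout $I'$. By induction, $u$ has at most $0.1N$ such outputs. By (3), this affects at most $0.0002N$ gates.

The total is less than $0.05N$, which completes the induction.

From time $4B$ onward, the process is the ordinary SIRS chain. Take its law at that time as the initial distribution. By averaging, some single initial state does at least as well. ∎

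### B. Hardness of the Threshold

We can now prove the main result.

**Theorem VI.2.** *For all $\beta,\delta\in(0,1)$ there is $\gamma_0>0$ such that every $\gamma\in(0,\gamma_0)$ admits constants $C$ and $\Delta$ with the following property. For every $\eta\in(0,1)$, given a connected graph with $n$ nodes and maximum degree at most $\Delta$, it is NP-hard to distinguish between*
$$t_{\rm mix}\ge\exp(n^{1-\eta})\qquad\text{and}\qquad t_{\rm mix}\le C\log n.$$

*Proof.* Given $\varphi$, take the least admissible $N$ that exceeds both $\nu^{2/\eta}$ and a sufficiently large constant. The gates are fixed finite graphs, so $G_\varphi$ can be built in deterministic polynomial time. If $\varphi$ is unsatisfiable, Theorem V.3 applies.

If $\varphi$ is satisfiable, give the literals and the circuit their values under a satisfying assignment. Every $o_L$ is then true, and by (5) the assignment is stable. Extinction is permanent, so Proposition VI.1 gives $t_{\rm mix}\ge e^{N/2}$. Finally, $n=O(N^{1+\eta/2})$, and so $N/2\ge n^{1-\eta}$. ∎

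For these parameters, no approximation that can be evaluated in polynomial time separates fast from slow mixing on all networks, unless P = NP. Unless NP = coNP, there is not even a system of polynomial-size, efficiently checkable certificates that covers all the fast networks and none of the slow ones. This applies in particular to any extension of the linear programming method of [1] that has such certificates.

### C. Non-Uniqueness of the Endemic State

The next result needs no complexity assumption. Our networks have $\lambda_{\max}(A)\ge\sqrt M>\delta/\beta$ when $\gamma_0$ is small, so their mean-field map has exactly one endemic fixed point.

**Theorem VI.3.** *Let $\beta,\delta,\gamma,\Delta$ be as in Theorem VI.2. Each of the following holds for some sequence of connected graphs with maximum degree at most $\Delta$ and $n\to\infty$, and some constants $c,C>0$.*

*(a) Some initial state keeps the infection for $e^{cn}$ steps with probability $1-o(1)$. Yet from every state with at most $cn$ infected nodes, it dies out within $C\log n$ steps with probability $1-o(1)$.*

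*(b) For any prescribed $k$ (on which the graphs and $c$ depend), there are disjoint sets $U_1,\dots,U_k$ of at least $cn$ nodes each, such that every $J\subset\{1,\dots,k\}$ has an initial state with the following property. With probability $1-o(1)$, for all $t\le e^{cn}$, the fraction of $U_j$ infected during $[t,t+2r]$ is at least $0.95$ if $j\in J$ and at most $0.01$ if $j\notin J$.*

*(c) Some initial state keeps the infection for $e^{cn}$ steps with probability $1-o(1)$. Yet from the all-infected state, it dies out within $C\log n$ steps with probability at least $1/2-o(1)$.*

*Proof.* In each case the program is fixed, so $n=\Theta(N)$.

(a) Use one register with the rule $v\leftarrow v$. The value true is stable, so Proposition VI.1 gives long survival. Infection travels at most one edge per step. If $c$ is small, $cn$ initially infected nodes therefore infect at most $cn(\Delta+1)^{2B}\le0.6N$ outputs before time $2B$. Apply Lemma V.1(b) and Proposition V.2.

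(b) Use registers $v_j\leftarrow v_j$ for $j\le k$, connected by a tree of registers that computes their disjunction. Every assignment to the $v_j$ extends to a stable one. Let $U_j$ be the set of outputs of $v_j$, and apply Proposition VI.1.

(c) Use the rules $v\leftarrow v\wedge o$ and $\bar v\leftarrow\bar v\wedge o\wedge\neg v$. Let each of $v$ and $\bar v$ feed a line of $3B$ copying registers. A third such line ends in $o$. In program 1 it begins by copying the end of the line of $v$, and in program 2 the end of the line of $\bar v$. Each program has a stable assignment with $o$ true, which gives long survival.

The two networks are identical within distance $2B$ of the outputs of $v$. So from the all-infected state, the event $a_v([2B-3H,2B))\le0.6N$ has the same probability in both. Assume $\mathcal E$. If the event occurs, then $v$ is off, and by Lemma V.1 all registers of program 1 are off after a bounded number of periods. If it does not occur, then $\bar v$ is off, and the same holds for program 2. For each $N$, choose the program whose case has probability at least $1/2$, and apply Proposition V.2. ∎

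The mixing proof in [1] passes to the all-infected initial state. This is harmless there, because its linear bound holds from every state. Part (c) shows that such a reduction is not available in general.

## VII. Conclusions

For every $\beta,\delta\in(0,1)$ and sufficiently long immunity, the exact SIRS chain on a bounded-degree undirected network can store Boolean values and test them against a formula. Separating fast from slow mixing is therefore NP-hard, and the unique endemic fixed point of the mean-field model can correspond to many endemic states of the chain.

The constants are far from practical. We have not estimated $\gamma_0$, and our degree bound is $\exp(O(\log^8(1/\gamma)))$. The theorems concern worst-case networks in discrete time, and they leave room for sharp thresholds on structured families. We have not treated continuous time or short immunity. It would be interesting to know whether the problem becomes tractable when $\gamma$ is large compared with $\delta$.
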